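# FOURTEEN LOCAL MINIMA IN POSE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many local minima the object space cost of camera pose estimation can have in front of the camera. The counts usually quoted are two for a planar target and four in general. We prove that the largest number of strict local minima of a quartic polynomial in three variables is exactly 14. We then construct pose data, with large residuals, whose cost has at least 14 nondegenerate local minima in front of the camera, in a field of view as narrow as desired. Fourteen is exactly the largest number of strict local minima that can emerge from one critical pose of finite multiplicity. On the whole rotation group the upper bound is 19, and the gap from 14 to 19 remains open. We also show that a planar target can give six local minima in front of the camera, using a wide field of view and large residuals. Four noise free correspondences on a slender object can give five.

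*Mathematics Subject Classification.* 90C26, 14P25, 68T45.

*Key words and phrases.* Pose estimation, local minima, special orthogonal group, quartic polynomial, geodesic search.

## 1. Introduction

The pose of a calibrated camera is commonly estimated by minimizing the object space error of Lu, Hager and Mjolsness [13]. Lee and Moore [12] eliminate the translation and obtain a quadratic cost on the intersection of $SO_3$ with a cone, which keeps the object in front of the camera. They add a global geodesic search to Newton's method in order to leave incorrect local minima. This raises the question of how many local minima there can be. The answer determines how many poses a solver must be able to return if it is to report them all.

The literature offers two kinds of information. The first comes from particular configurations. Three correspondences admit up to four poses in front of the camera [7], and planar targets have a well known twofold ambiguity [16]. The second comes from algebra. Direct solvers compute up to 27 critical points of a quartic in the Cayley parameters [9], or up to 40 in a quaternion formulation [18]. These counts include saddles and complex solutions. Semidefinite methods bypass the question. They are exact under suitable low noise assumptions [4] and for homogeneous quadratic costs in two columns of the rotation [19], although they can fail in general [1].

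The corresponding question for polynomials is older. It was studied for two variables in [6, 17], and for patchworked polynomials in three variables in [10]. Qi and Teo [15] conjectured that a quartic in $k$ variables has at most $2^k$ isolated local minima, but bivariate quartics with five are known [14]. Adding a double well in a third variable gives ten, which is the best earlier lower bound known to us in three variables. A standard count gives the upper bound 14.

Our main result is that 14 is attained, and that the resulting minima occur in pose estimation inside the cone. Twelve of them lie in a narrow valley along a curve obtained by smoothing two hyperbolas. The other two lie off the valley and appear when the weights of its two defining equations are balanced. We then show how to turn such a polynomial into point correspondences.

The table summarizes the counts of strict local minima. For pose data, the minima in the middle column all lie in front of the camera.

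| Setting | Attained | Upper bound |
|---|---|---|
| Quartic polynomial on $\mathbb R^3$ | 14 | 14 |
| Pose, near one critical point of finite multiplicity | 14 | 14 |
| Pose, arbitrary data | 14 | 19 |
| Pose in the cone, planar model | 6 | 9 |
| Pose, four noise free points | 5 | 19 |

The upper bounds are applications of standard theory. The contribution lies in the constructions, none of which relies on numerical computation.

## 2. Problem Formulation

**2.1. Definitions.** The *data* are model points $m_i\in\mathbb R^3$ and normalized image points $u_i=(p_i,1)$, $p_i\in\mathbb R^2$, for $i=1,\dots,n$. The $p_i$ are assumed not all equal. The data have *field of view at most* $\rho$ if every $p_i$ lies in $[-\rho,\rho]^2$.

**2.2. Cost function.** As in [12], put

$$P_i=I-\frac{u_iu_i^\top}{u_i^\top u_i},\qquad \phi(R,t)=\frac12\sum_i\|P_i(Rm_i+t)\|^2 .$$

Let $\widetilde U=\sum_iP_i$ and $b(R)=\sum_iP_iRm_i$. The optimal translation is $t(R)=-\widetilde U^{-1}b(R)$, and the cost $f(R)=\phi(R,t(R))$ satisfies

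$$2f(R)=\sum_i m_i^\top R^\top P_iRm_i-b(R)^\top\widetilde U^{-1}b(R).\tag{1}$$

The *depth* of the $i$th point is $e_3^\top(Rm_i+t(R))$. We write $\mathcal K$ for the set of rotations at which all depths are positive.

**2.3. Persistence of minima.** A local minimum is *nondegenerate* if its Hessian is positive definite. Such a minimum persists under perturbations that are small in $C^2$. If a minimum is only strict, every uniformly close continuous function still has a local minimum nearby. We also need the usual penalty principle.

**Lemma 2.1.** *Let $r_1,\dots,r_k,g$ be smooth, and let $\Gamma=\{r_1=\dots=r_k=0\}$. Suppose that the $\nabla r_j$ are independent at $x\in\Gamma$ and that $g|_\Gamma$ has a nondegenerate local minimum there. Fix $\alpha_j>0$. For small $\varepsilon>0$, the function $\sum_j\alpha_jr_j^2+\varepsilon g$ has a nondegenerate local minimum which tends to $x$ as $\varepsilon\to0$.*

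*Proof.* Complete the $r_j$ to local coordinates $(r,\tau)$ and put $r=\sqrt\varepsilon\,\bar r$. After division by $\varepsilon$, the function tends in $C^2$ on compact sets to $\sum_j\alpha_j\bar r_j^2+g(0,\tau)$. □

## 3. Geometry of Quadratic Costs on $SO_3$

**3.1. Quartic forms.** Represent $R$ by a unit quaternion $\pm q$, where $q=(q_0,q_1,q_2,q_3)$. This identifies $SO_3$ with $\mathbb{RP}^3$, and geodesics with projective lines. Let $\mathcal Q$ be the space of functions on $SO_3$ given by quartic forms in $q$. Every pose cost lies in $\mathcal Q$.

Under left and right rotations, $\mathcal Q$ splits into the spherical harmonics of degrees $0$, $2$ and $4$. These are irreducible, of dimensions 1, 9 and 25. The second summand consists of the linear functions of $R$. We call the projection onto it the *linear component*. The other two summands together form

$$\mathcal S=\operatorname{span}\{\operatorname{tr}(ARBR^\top): A,B\text{ symmetric}\}.$$

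Indeed, $A=I$ or $B=I$ gives a constant, and traceless $A,B$ give an irreducible space of dimension 25.

The linear component can be computed in two ways. Since $R_{ij}R_{kl}+R_{il}R_{kj}\in\mathcal S$, the linear component of $R_{ij}R_{kl}$ is

$$\tfrac12(R_{ij}R_{kl}-R_{il}R_{kj}),\tag{2}$$

which is linear because $R$ equals its cofactor matrix. Also, $\Delta(|q|^2h_2)=16h_2$ for every harmonic quadratic $h_2$. Hence a quartic form $h$ with $\Delta h=\sum_j\beta_jq_j^2$ has linear component

$$\tfrac1{64}\big[(\beta_0+\beta_1-\beta_2-\beta_3)R_{11}+(\beta_0-\beta_1+\beta_2-\beta_3)R_{22}+(\beta_0-\beta_1-\beta_2+\beta_3)R_{33}\big].\tag{3}$$

**3.2. Critical points.** A critical point has *finite multiplicity* if it is isolated among the complex critical points. Its multiplicity is then its Milnor number.

**Proposition 3.1.**

(i) *A function in $\mathcal Q$ has at most 19 strict local minima.*

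(ii) *A polynomial of degree at most four on $\mathbb R^3$ has at most 14 strict local minima.*

(iii) *Let $R_*$ be a critical point of finite multiplicity of $h\in\mathcal Q$. There is a neighbourhood of $R_*$ in which every function in $\mathcal Q$ sufficiently close to $h$ has at most 14 strict local minima.*

*Proof.* By Section 2.3 it suffices to treat generic functions, which are Morse. Let $c_k$ count the critical points of index $k$.

(i) The critical points are real eigenvectors of a quartic form in four variables. A generic form has 40 complex eigenvectors up to scale [2]. Since $\mathbb{RP}^3$ has Euler characteristic zero, $c_0+c_2=c_1+c_3\le20$. The Morse inequalities modulo 2 give $c_2\ge1$.

(ii) Bézout's theorem gives $c_0+c_1\le27$. For a generic quartic $p$ we have $\|\nabla p\|\to\infty$ at infinity. Up to homotopy, $\mathbb R^3$ is therefore obtained from a low sublevel set, possibly empty, by attaching $c_k$ cells of dimension $k$. Connectedness forces $c_1\ge c_0-1$, so $c_0\le14$.

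(iii) Move $R_*$ to $I$ and use the chart $q\propto(1,s)$. Then $h-h(I)=p(s)/(1+|s|^2)^2$ with $\deg p\le4$. Multiplication by a unit preserves the Milnor number [8], so this number is at most 27 by Bézout's theorem. Thus a nearby Morse function has at most 27 critical points in a fixed small neighbourhood. The local Morse inequalities [3, Chapter I] bound $c_0-c_1$ by the rank of the zeroth critical group of $h$ at $R_*$. That rank is at most one, so again $c_0\le14$. □

## 4. A Quartic with Fourteen Local Minima

**4.1. Twelve minima on a curve.** For $\eta\ge0$ define

$$r_1=yz-\eta x,\qquad r_2=x^2-y^2-z^2-1,\qquad \Gamma_\eta=\{r_1=r_2=0\}.$$

The curve $\Gamma_0$ is the union of the hyperbolas

$$H_1=\{z=0,\ x^2-y^2=1\},\qquad H_2=\{y=0,\ x^2-z^2=1\},$$

which cross at the nodes $(\pm1,0,0)$. We follow the classical method of constructing on a reducible curve and then smoothing its nodes.

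**Lemma 4.1.** *There is a quartic polynomial $g$ whose leading form is positive at $(1,\pm1,0)$ and $(1,0,\pm1)$, with the following property. For all small $\eta>0$, the restriction of $g$ to $\Gamma_\eta$ has at least twelve nondegenerate local minima, at which $\nabla r_1$ and $\nabla r_2$ are independent.*

*Proof.* Let $G$ satisfy $G'(L)=(L-2)(L-3)(L-4)$, and set

$$L_1=\frac{5x+3y}{4},\qquad L_2=\frac{13x-12z}{5}.$$

The two branches of $H_k$ can be parameterized so that $L_k=\pm\cosh\tau$. The function $G(\cosh\tau)$ has four nondegenerate minima, where $\cosh\tau\in\{2,4\}$. The function $G(-\cosh\tau)$ has one at $\tau=0$, since $G'(-1)<0$. So $G(L_k)$ has five nondegenerate minima on $H_k$, none at a node.

For $c>0$ we have $G(c)-G(-c)=-6c^3-48c<0$. Hence there are $\lambda>0$ and $\lambda'\in\mathbb R$ such that $g_1=G(L_1)$ and $g_2=\lambda G(L_2)+\lambda'$ agree at both nodes. Using the equations of the hyperbolas, write

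$$g_1=A_1(x)+yB_1(x)\ \text{ on }H_1,\qquad g_2=A_2(x)+zB_2(x)\ \text{ on }H_2,$$

with $\deg A_k\le4$ and $\deg B_k\le3$. Agreement at the nodes means that $x^2-1$ divides $A_1-A_2$. Therefore

$$g=A_2+y^2\,\frac{A_1-A_2}{x^2-1}+yB_1+zB_2$$

is a quartic polynomial which equals $g_k$ on $H_k$. The ratio $g/x^4$ has a positive limit at each end of each hyperbola. This proves the assertion about the leading form.

Away from the nodes, $\nabla r_1$ and $\nabla r_2$ are independent on $\Gamma_0$. The ten minima therefore persist on $\Gamma_\eta$.

At the node $(\pm1,0,0)$ the partial derivatives of $g$ in $y$ and $z$ are

$$a_\pm=\tfrac34G'(\pm\tfrac54),\qquad b_\pm=-\tfrac{12}5\lambda G'(\pm\tfrac{13}5).$$

Here $a_+,a_-,b_+<0$ and $b_->0$, so $\pm a_\pm b_\pm>0$. Put $(y,z)=\sqrt\eta\,(Y,Z)$. Near the node, $\Gamma_\eta$ becomes

$$YZ=x=\pm\sqrt{1+\eta(Y^2+Z^2)} .$$

As $\eta\to0$, this curve tends to $YZ=\pm1$ and $(g-g(\pm1,0,0))/\sqrt\eta$ tends to $a_\pm Y+b_\pm Z$, both smoothly on compact sets. The limit function on the curve is $a_\pm Y\pm b_\pm/Y$. It has a nondegenerate local minimum because $\pm a_\pm b_\pm>0$.

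Each node thus contributes one more minimum. There the two gradients are independent, since $\nabla r_1/\sqrt\eta\to(0,Z,Y)$ and $\nabla r_2\to(\pm2,0,0)$. □

**4.2. Two minima off the curve.** The relative weight of $r_1^2$ and $r_2^2$ is still free, and we now choose it.

**Theorem 4.2.** *The largest number of strict local minima of a real quartic polynomial in three variables is 14. It is attained by a polynomial whose leading form is positive definite and whose 14 minima are nondegenerate.*

*Proof.* Fix $\eta\in(0,1)$ as in Lemma 4.1, and put

$$\alpha=\frac2{\eta^2}-\frac12,\qquad p_0=\alpha r_1^2+r_2^2 .$$

The polynomial $p_0$ is invariant under $(y,z)\mapsto(-y,-z)$. So on the $x$-axis its first derivatives in $y,z$ vanish, as do its mixed derivatives in $(x,y)$ and $(x,z)$. On that axis,

$$p_0(x,0,0)=x^4-\tfrac12\eta^2x^2+1,$$

which has nondegenerate minima at $x=\pm\eta/2$. At these points the part of $p_0$ quadratic in $(y,z)$ is

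$$2(1-x^2)(y^2+z^2)-2\alpha\eta x\,yz=\alpha\eta^2\,(y^2+z^2\mp yz).$$

This is positive definite. Thus $(\pm\eta/2,0,0)$ are nondegenerate local minima of $p_0$, and they do not lie on $\Gamma_\eta$.

Let $p=p_0+\varepsilon g$ with $\varepsilon>0$ small. These two minima persist, and Lemmas 2.1 and 4.1 supply twelve others.

The leading form of $p_0$ is nonnegative and vanishes only on the lines through $(1,\pm1,0)$ and $(1,0,\pm1)$. The leading form of $g$ is positive in those directions, so that of $p$ is positive definite for small $\varepsilon$. The upper bound is Proposition 3.1(ii). □

## 5. Realization by Pose Data

**5.1. Prescribing the cost.** We need to control the cost and the cone together. Nine points will fix the translation and the linear component of the cost. Spreading each point into a cluster will then supply the rest.

**Lemma 5.1.** *For each $\rho>0$ there is $\bar c>0$ with the following property. Let $(h_\delta)$ be a bounded family in $\mathcal Q$ with linear components*

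$$-\lambda_\delta\,(c_{1,\delta}R_{11}+c_{2,\delta}R_{22}+R_{33}),\qquad |c_{1,\delta}|,|c_{2,\delta}|\le\bar c,\quad \inf_\delta\lambda_\delta>0.$$

*Then for each $\delta$ there are data, with field of view at most $\rho$, whose cost is a positive multiple of $h_\delta$ plus a constant. The number of points and the image points do not depend on $\delta$, and the model points are uniformly bounded. All the cones contain a fixed neighbourhood of $I$.*

*Proof. Step 1: nine points.* For $j,k\in\{-1,0,1\}$, match the image point $u_{jk}=(j\rho,k\rho,1)$ with the model point $\mu_{jk}=(j,k,z_{jk})$. By symmetry, $\widetilde U=\operatorname{diag}(w,w,w')$ with $w,w'>0$, and

$$\sum jP_{jk}=-\sigma(e_1e_3^\top+e_3e_1^\top),\qquad \sum kP_{jk}=-\sigma(e_2e_3^\top+e_3e_2^\top)$$

for some $\sigma>0$. With $\vartheta=\rho^2/(1+\rho^2)$, the matrices $P_{00}$, $\frac12(P_{10}+P_{-1,0})$ and $\frac12(P_{01}+P_{0,-1})$ are

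$$\operatorname{diag}(1,1,0),\qquad\operatorname{diag}(1-\vartheta,1,\vartheta),\qquad\operatorname{diag}(1,1-\vartheta,\vartheta).$$

They are independent. We can therefore choose the $z_{jk}$ as linear functions of two parameters $d_1,d_2$ so that $\sum z_{jk}P_{jk}=\operatorname{diag}(d_1,d_2,0)$. Then

$$b(R)=\big(d_1R_{13}-\sigma R_{31},\ \ d_2R_{23}-\sigma R_{32},\ \ -\sigma(R_{11}+R_{22})\big).$$

Let $f_0$ be the cost of these nine correspondences. The first sum in (1) lies in $\mathcal S$. By (2), the linear component of $2f_0$ is

$$-\frac{\sigma d_2}{w}R_{11}-\frac{\sigma d_1}{w}R_{22}-\frac{\sigma^2}{w'}R_{33}.$$

Take $d_2=c_{1,\delta}\sigma w/w'$ and $d_1=c_{2,\delta}\sigma w/w'$. Then

$$s_\delta=\frac{\sigma^2}{w'\lambda_\delta}h_\delta-2f_0$$

is a bounded family in $\mathcal S$.

When $d_1=d_2=0$, the pose $(I,e_3/\rho)$ fits exactly, so all depths at $I$ equal $1/\rho$. Choose $\bar c$ so that they remain above $1/(2\rho)$.

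*Step 2: clusters.* Index the nine points by $a$. No conic contains the $3\times3$ grid, so the matrices $u_au_a^\top$ span the symmetric matrices. The $P_a$ also span them, since $X\mapsto(\operatorname{tr}X)I-X$ is invertible. Hence

$$s_\delta=\sum_a\operatorname{tr}(P_aR\Sigma_aR^\top)+\text{constant}\tag{4}$$

with uniformly bounded symmetric matrices $\Sigma_a$. Adding a multiple of $I$ to $\Sigma_a$ changes only the constant. We may thus assume $I\preceq\Sigma_a\preceq KI$, with $K$ independent of $\delta$. Write $\Sigma_a=T_aT_a^\top$, where $T_a$ is upper triangular with positive diagonal.

For $N\ge4$ choose $v_1,\dots,v_N\in\mathbb R^3$ with $\sum v_l=0$ and $\sum v_lv_l^\top=NI$, whose third coordinates are

$$\sqrt{N-1},\ -\frac1{\sqrt{N-1}},\ \dots,\ -\frac1{\sqrt{N-1}}.$$

This is possible by completing an orthogonal system in $\mathbb R^N$. Replace $\mu_a$ by the $N$ points $\mu_a+T_av_l$, all matched with $u_a$.

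Both $\widetilde U$ and $b$ are multiplied by $N$, so $t(R)$ is unchanged. By (1), the new cost satisfies

$$2f=N\Big(2f_0+\sum_a\operatorname{tr}(P_aR\Sigma_aR^\top)\Big)=\frac{N\sigma^2}{w'\lambda_\delta}h_\delta+\text{constant}.$$

Since $T_a$ is upper triangular, each depth at $I$ is at least $1/(2\rho)-\sqrt{K/(N-1)}$. Fix $N$ so that this exceeds $1/(4\rho)$. The model points are uniformly bounded, so the depths are uniformly Lipschitz in $R$. This gives the required neighbourhood. □

**5.2. Moving the minima into the cone.**

**Lemma 5.2.** *Let $\rho>0$, and let $p$ be a quartic polynomial on $\mathbb R^3$ with positive definite leading form $p_4$. After a suitable linear change of the variables of $p$, define the quartic forms*

$$\tilde h_\delta(q)=\delta^4q_0^4\;p\Big(\frac{(q_1,q_2,q_3)}{\delta q_0}\Big).\tag{5}$$

*For small $\delta>0$ there are $O_\delta\in SO_4$, with $O_\delta(1,0,0,0)\to(1,0,0,0)$, such that the family $h_\delta=\tilde h_\delta\circ O_\delta$ satisfies the hypotheses of Lemma 5.1.*

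*Proof.* The Hessian of $p_4$ is positive definite at a minimizer of $p_4$ on the unit sphere. Take this direction as the third axis.

A positive definite binary quartic is a product of two positive definite quadratic forms. Diagonalizing them simultaneously and rescaling, we arrange that

$$p_4(s_1,s_2,0)=s_1^4+\beta s_1^2s_2^2+s_2^4,\qquad\beta>-2.$$

Let $B_\kappa$ be the matrix of the quadratic form $\Delta[p_4(s_1,s_2,\kappa s_3)]$. Then $B_0=\operatorname{diag}(\gamma,\gamma,0)$ with $\gamma=12+2\beta>0$. The coefficient of $\kappa^8$ in $\det B_\kappa$ is $\det\operatorname{Hess}p_4(e_3)\ne0$. So $B_\kappa$ is invertible for all small $\kappa>0$. We will fix such a $\kappa$ and absorb it into the third variable of $p$.

As $\delta\to0$, we have $\tilde h_\delta\to p_4(q_1,q_2,q_3)$, so the matrix of $\Delta\tilde h_\delta$ tends to $0\oplus B_\kappa$. Zero is a simple eigenvalue of this limit. We can therefore diagonalize $\Delta\tilde h_\delta$ by $O_\delta\in SO_4$ whose first column tends to $(1,0,0,0)$.

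By taking first $\kappa$ and then $\delta$ small, we make the eigenvalues $(\beta_0,\beta_1,\beta_2,\beta_3)$ as close as we wish to $(0,\gamma,\gamma,0)$. The Laplacian commutes with $O_\delta$, so (3) gives the required linear component. □

**Theorem 5.3.** *For every $\rho>0$ there are data with field of view at most $\rho$ whose cost has at least 14 nondegenerate local minima in $\mathcal K$.*

*Moreover, there is a convergent sequence of such data along which the 14 minima tend to one critical point of the limiting cost. This point has finite multiplicity and lies in the limiting cone. Thus the bound in Proposition 3.1(iii) is attained by pose costs.*

*Proof.* Take $p$ from Theorem 4.2. After a small perturbation, we may also assume that $\nabla p_4$ has no complex zero other than the origin. Apply Lemmas 5.2 and 5.1.

In the chart $q\propto(1,\delta s)$,

$$\delta^{-4}\tilde h_\delta=\frac{p(s)}{(1+\delta^2|s|^2)^2},$$

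which tends to $p$ in $C^2$ on compact sets. So $\tilde h_\delta$ has 14 nondegenerate local minima tending to $I$, and the same holds for $h_\delta$. For small $\delta$ they lie in the neighbourhood supplied by Lemma 5.1.

Choose a sequence $\delta\to0$ along which $O_\delta$ and the data converge. Up to a positive factor, an additive constant and an orthogonal change of $(q_1,q_2,q_3)$, the limiting cost is $p_4(q_1,q_2,q_3)$. It has a critical point of multiplicity 27 at $I$, where all depths are at least $1/(4\rho)$. □

**Remark 5.1.** The construction repeats image points. However, having 14 nondegenerate minima in $\mathcal K$ is an open condition on the data, so it also occurs with distinct points in general position. The residuals are large, and the theorem makes no claim about low noise.

**5.3. Global minima and geodesic search.** The same realization has two further consequences.

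**Corollary 5.4.** *Let $\rho>0$.*

(i) *If a pose cost has finitely many global minimizers on $SO_3$, it has at most ten. Ten can occur, all in $\mathcal K$, with field of view at most $\rho$.*

(ii) *For every $\varepsilon>0$ there are data with field of view at most $\rho$, and a local minimizer $R\in\mathcal K$ that is not optimal in $\mathcal K$, with the following property. A geodesic through $R$ in a uniformly random direction contains a rotation of lower cost with probability less than $\varepsilon$.*

*Proof.* (i) Surround the minimizers by disjoint small balls. For small $\tau>0$, every quartic close to $f-\min f-\tau$ is negative at their centres and positive on their boundaries. Its zero set has a component in each ball. Kharlamov [11] proved that a nonsingular quartic surface in $\mathbb{RP}^3$ has at most ten components, which gives the bound.

Nonnegative quartic forms in four variables with exactly ten projective zeros are known [5]. Choose a chart containing all ten zeros. In this chart the form is a polynomial with positive definite leading form. The forms (5) are then nonnegative and have exactly ten zeros, which tend to $I$. Apply Lemmas 5.2 and 5.1.

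(ii) Let $R_1,\dots,R_{10}$ be these minimizers. The matrices $RBR^\top$, with $B$ symmetric, determine $R\in SO_3$. So there is $s\in\mathcal S$ with $s(R_1)>s(R_2)$. Small changes of the $\Sigma_a$ in (4) realize the cost $f+\tau s$ and keep neighbourhoods of the $R_j$ in the cone.

Let $R$ minimize this cost on a small fixed closed ball about $R_1$. As $\tau\downarrow0$, $R$ tends to $R_1$, and eventually its cost exceeds that of $R_2$. All rotations of lower cost lie in shrinking neighbourhoods of $R_2,\dots,R_{10}$. The measure of the projective lines through $R$ that meet these neighbourhoods tends to zero. □

At such a minimizer the gradient, Gauss and Newton directions of [12] vanish. The expected number of uniformly random geodesic searches needed to leave it therefore has no bound independent of the data.

## 6. Planar Models

Suppose that the model lies in the plane $e_3^\top m=0$, and let $F=\operatorname{diag}(-1,-1,1)$. The map $R\mapsto RF$ preserves $f$ and reverses every depth. Each local minimum in $\mathcal K$ thus has a partner outside $\mathcal K$.

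**Theorem 6.1.** *For a planar model, $f$ has at most nine strict local minima in $\mathcal K$. There are data with a planar model for which $f$ has at least six nondegenerate local minima in $\mathcal K$.*

*Proof.* The upper bound follows from the pairing and Proposition 3.1(i). The construction, which uses a wide field of view and large residuals, is in Appendix A. □

## 7. Noise Free Data

More than four minima can occur even when the measurements are exact.

**Theorem 7.1.** *For every $\rho>0$ there is a model of four noncoplanar points, and an exact image of it with field of view at most $\rho$, for which $f$ has at least five nondegenerate local minima in $\mathcal K$. One is the true pose, and the other four have positive cost.*

*Proof.* See Appendix B. The model used there is close to a line. □

## 8. Conclusion

We have bounded the number of local minima of the object space cost and constructed data that exceed the customary counts.

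- A quartic polynomial in three variables can have 14 strict local minima and no more.
- The same number is the exact maximum that can emerge from a critical pose of finite multiplicity, and all 14 can lie in front of the camera.
- A planar model can give six minima in front of the camera, and four noise free points can give five.

We have not determined the maximum over all data. It lies between 14 and 19 in general, and between six and nine in the cone for planar models. The maximum for noise free data is also open.

## 9. Appendix A: Construction for Theorem 6.1

**9.1. A function with six minima.** For small $\eta>0$ put

$$A(x)=(x^2-1)^2+\eta,\qquad P(x)=(x^2-\eta^2)^2(x^2-4\eta^2)^2 .$$

The ratio $P/A$ has nondegenerate minima at the four zeros of $P$. It has two more near $\pm\sqrt2$, since $x^8/(x^2-1)^2$ has nondegenerate minima there.

For small $\varepsilon>0$, the polynomial $A^2-\varepsilon P$ has degree eight and is positive on $\mathbb R$. It therefore equals $|B(x)|^2$ for a complex polynomial $B$ of degree four. Now

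$$\min_\theta\big[A(x)+\operatorname{Re}(B(x)e^{i\theta})\big]=A-\sqrt{A^2-\varepsilon P}=\frac{\varepsilon P}{2A}+O(\varepsilon^2)$$

in $C^2$ on compact sets, and the minimum in $\theta$ is nondegenerate. So the bracket has six nondegenerate minima in $(x,\theta)$. By Lemma 2.1, for large $M$ the function

$$\Phi(\zeta,\theta)=M(\operatorname{Im}\zeta)^2+(|\zeta|^2-1)^2+\eta+\operatorname{Re}(B(\zeta)e^{i\theta}),\qquad\zeta\in\mathbb C,$$

has six nondegenerate minima $(\zeta_j,\theta_j)$ with distinct $\zeta_j$. After multiplying $B$ by a constant of modulus one, we may assume $|\theta_j|<\pi$.

**9.2. Transfer to $SO_3$.** Put $\omega=q_0+iq_3$ and $\chi=q_1-iq_2$. Right multiplication of $R$ by the rotation $R_\psi$ through angle $\psi$ about $e_3$ multiplies both by $e^{i\psi/2}$. Define

$$h_\delta=\delta^4|\omega|^4\,\Phi\Big(\frac{\chi}{\delta\omega},\,4\arg\omega\Big).$$

This is a quartic form, and it is invariant under $R\mapsto RF$. On the unit sphere, $\delta^{-4}h_\delta=\Phi/(1+\delta^2|\zeta|^2)^2$. Hence $h_\delta$ has six distinct nondegenerate minima which tend to the rotations $R_{\theta_j/2}$.

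As $\delta\to0$, $h_\delta$ tends to $|\chi|^4+\operatorname{Re}(b_4\chi^4)$, where $b_4$ is the leading coefficient of $B$. By (3), this limit has linear component $-R_{33}/2$. By invariance, the linear component of $h_\delta$ involves only the third column of $R$. After a left rotation tending to $I$, it is $-\lambda_\delta R_{33}$ with $\lambda_\delta\to1/2$.

**9.3. Planar data.** Follow the proof of Lemma 5.1 with $d_1=d_2=0$, so that the nine points are coplanar. We have $2w+w'=18$, and $w'$ goes from 0 to 8 as $\rho$ goes from 0 to $\infty$. Choose $\rho$ so that $\widetilde U=6I$.

The function $s_\delta$ is invariant under $R\mapsto RF$. By averaging, we may assume $F\Sigma_aF=\Sigma_a$ in (4). Subtracting a multiple of $I$ then makes the third row and column of $\Sigma_a$ vanish.

Add the same large multiple of $\operatorname{diag}(1,1,0)$ to every $\Sigma_a$. They become positive semidefinite, and since $\sum_aP_a=6I$, only the constant in (4) changes. With $T_a=\Sigma_a^{1/2}$, all the points $\mu_a+T_av_l$ lie in the model plane and are uniformly bounded. Their cost is a positive multiple of $h_\delta$ plus a constant.

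At $R_\psi$ every point has depth $(\cos\psi)/\rho$. Since $\cos(\theta_j/2)>0$, all six minima lie in $\mathcal K$ for small $\delta$. □

## 10. Appendix B: Proof of Theorem 7.1

**10.1. The data.** Let $\alpha_*=\arcsin(1/\sqrt{10})$, $c_*=\cos\alpha_*$ and $\nu=1/c_*=\sqrt{10}/3$. The vectors

$$\mathbf 1=(1,1,1,1),\quad a=(-3,-1,1,3),\quad v=(-1,1,1,-1),\quad w=(-1,3,-3,1)$$

are orthogonal, and $a_j^2=5-4v_j$. For $\mu,\varepsilon>0$ define

$$\xi_j=4c_*\big(iv_j+\mu(1-i)w_j\big),\qquad m_j=(a_j,\ \varepsilon\operatorname{Re}\xi_j,\ \varepsilon\operatorname{Im}\xi_j).$$

These four points are not coplanar.

Let $E(\alpha)$ be the rotation with columns $(0,\cos\alpha,\sin\alpha)$, $(0,-\sin\alpha,\cos\alpha)$ and $(1,0,0)$. Let $Q_x,Q_y$ be the matrices of the cross products with $e_1,e_2$. We use the local pose coordinates

$$R=E(\alpha)\,e^{-\varepsilon\beta Q_y}e^{\varphi Q_x},\qquad t=\Big(\varepsilon t_1,\ \varepsilon t_2,\ \frac{\nu\cos\alpha}{\varepsilon}+t_3\Big).$$

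The true pose is $\alpha=\alpha_*$, with the other five coordinates zero. Its image points are

$$p_j=\Big(\varepsilon^2\operatorname{Im}\xi_j,\ \ \varepsilon c_*a_j-\varepsilon^2\sin\alpha_*\,(\operatorname{Re}\xi_j+c_*a_j^2)\Big)+O(\varepsilon^3),$$

so the field of view is $O(\varepsilon)$.

**10.2. The limiting cost.** For $x=Rm_j+t$, put $r_j=(x_1,x_2)-x_3p_j$. Then $\|P_jx\|^2=r_j^\top(I+p_jp_j^\top)^{-1}r_j$. The vector $r_j/\varepsilon$ extends analytically to $\varepsilon=0$, where its two entries are

$$\operatorname{Im}(\xi_je^{i\varphi})-\nu\cos\alpha\operatorname{Im}\xi_j+t_1+\beta a_j,$$

$$-\sin\alpha\operatorname{Re}(\xi_je^{i\varphi})+\tfrac13\cos\alpha\operatorname{Re}\xi_j-a_j^2\sin(\alpha-\alpha_*)+t_2-c_*t_3a_j .$$

Thus $\phi/\varepsilon^2$ tends, in $C^2$ on compact sets, to half the sum of the squares of these eight quantities.

The limit is a strictly convex quadratic in $(\beta,t_1,t_2,t_3)$. Minimizing over these variables removes the components along $\mathbf 1$ and $a$. With $\theta=\varphi+\pi/2$, what remains is $32c_*^2\Psi_\mu$, where

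$$\Psi_\mu=X^2+Y^2+5\mu^2(\widehat X^2+\widehat Y^2),$$

$$X=\sin\alpha\,(1-\cos\theta)-\tfrac13\cos\alpha,\qquad Y=\sin\theta-\nu\cos\alpha,$$

$$\widehat X=\sin\alpha\,(\cos\theta-\sin\theta)+\tfrac13\cos\alpha,\qquad\widehat Y=-\cos\theta-Y .$$

For small $\varepsilon$, each nondegenerate minimum of $\Psi_\mu$ gives one of $\phi$, and hence one of $f$. Its depths are $\nu\cos\alpha/\varepsilon+O(1)$. It remains to find five nondegenerate minima of $\Psi_\mu$ with $\cos\alpha>0$.

**10.3. The five minima.** Substitution shows that $X=Y=0$ at the following three points, where $\alpha,\theta\in(0,\pi/2]$.

| $\sin\alpha$ | $\cos\theta$ | $\det\partial(X,Y)/\partial(\alpha,\theta)$ |
|---|---|---|
| $1/\sqrt{10}$ | $0$ | $-\sqrt{10}/30$ |
| $1/\sqrt5$ | $1/3$ | $\sqrt5/45$ |
| $1/\sqrt2$ | $2/3$ | $-\sqrt2/18$ |

They are nondegenerate minima of $\Psi_0$ with $\cos\alpha>0$, and they persist for small $\mu$. The first is the true pose for all $\mu$ and $\varepsilon$.

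There are two further zeros at $(\alpha,\theta)=(\pm\pi/2,0)$. Near either one, use $c=\cos\alpha$ and $Y$ as coordinates. To first order,

$$X=-\frac c3,\qquad\widehat X=\pm(1-\nu c-Y)+\frac c3,\qquad\widehat Y=-1-Y.$$

Hence $\Psi_0=c^2/9+Y^2$ to second order, while $\partial_c(\widehat X^2+\widehat Y^2)=-2(\nu\mp\frac13)$ at the zero. By the implicit function theorem, $\Psi_\mu$ has a nondegenerate minimum nearby with

$$c=45\big(\nu\mp\tfrac13\big)\mu^2+O(\mu^4).$$

This is positive for both signs.

Near each of the four minima other than the true pose, $\widehat Y\ne0$. Their values of $\Psi_\mu$ are therefore positive. Choosing first $\mu$ and then $\varepsilon$ small completes the proof. □
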